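# Sketching Limits of Higher-Order Low-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with order-$p$ tensor responses under a multilinear rank constraint amounts to choosing $p+1$ subspaces. The HOLRR algorithm chooses them within a factor $p+1$ of the optimal loss. This paper studies how much information is needed to do better. For dimension $d$, rank $R\le d/2$ and fixed $p\ge3$, we prove that $\Theta(dR+R^{(p+3)/2})$ linear measurements of the responses are necessary and sufficient to find nearly optimal subspaces. When $d=2R$, a constant factor costs $R^{\Theta(\sqrt p)}$ measurements, and $O(R^a)$ measurements cannot give a factor below $(p+1)/(4a^2)-1$. We also find the exact best factor for methods that see only the Gram matrices of $k\le p/2$ modes at a time.

## 1 Introduction

Multilinear rank constraints let a regression model exploit the tensor structure of its outputs. Rabusseau and Kadri (2016) reduced the resulting ridge regression problem to the choice of one subspace per mode, after which the core tensor has a closed form. Their algorithm, HOLRR, chooses each subspace from a single Gram matrix of the responses and loses at most a factor $p+1$. It thus uses a very small summary of the data to make the nonconvex part of the decision.

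We ask how far the factor $p+1$ can be improved with a larger summary. Our main model is a randomized linear sketch of the responses, which can be accumulated in one pass or merged across machines. The subspaces must be chosen from the sketch, and the core can be computed in a second pass. With dimension $d$ and rank $R\le d/2$ in every mode, the subspaces have $\Theta(dR)$ parameters and the core has $R^{p+1}$.

Neither count is the answer. For $p\ge3$ and every fixed factor $1<\alpha\le1+2^{-p-3}$, the optimal sketch size is
$$\Theta\big(dR+R^{(p+3)/2}\big),$$
with no logarithmic gap. Larger factors are governed by constants $\alpha_k$, defined by a small linear program, that lie within $1$ of $(p+1)/k^2$. Any factor below $\alpha_k$ requires $\Omega(dR+R^{(k+1)/2})$ measurements. For $k\ne2$, any factor above $\alpha_k$ can be reached with $O(dR+R^{(k+3)/2})$. In particular, when $d=2R$, the linear dependence on $p$ in the HOLRR guarantee persists for all sketches whose size is a polynomial in $R$ of fixed degree.

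These results concern information. The lower bounds are unconditional and allow unlimited computation. The upper bounds solve a nonconvex problem on the sketch, and we do not claim polynomial running time.

**Related work.** The factor $p+1$ parallels that of the higher-order SVD (De Lathauwer et al., 2000). Fahrbach and Ghadiri (2025) proved it tight for three specific algorithms: HOSVD, ST-HOSVD and HOOI. For matrices, sketches of size $O(dR)$ give any fixed factor above $1$ (Clarkson and Woodruff, 2009). For tensors, the closest work is that of Sun et al. (2020), who compute a full Tucker approximation from a sketch of size $O(dR+R^{p+1})$. Our dimension reduction starts from their two sketches, but never stores the core sketch. We know of no earlier sketching lower bound for the Tucker subspaces beyond their parameter count.

The constants $\alpha_k$ come from the approximate inclusion–exclusion of Linial and Nisan (1990). Turning dual polynomials into lower bounds is a standard method (Sherstov, 2011), and a similar trade-off between degree and approximation factor occurs in learning disjunctions (Diakonikolas et al., 2025). Rotated Gaussian instances are a standard tool against sketches (Li et al., 2014). A square-root saving for estimating a single projection of a vector goes back to Raz (1999). Here we need such a saving for all product subspaces at once, with error relative to the loss.

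**Paper outline.** Section 2 collects the tools. Section 3 defines the model and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 treats methods based on Gram matrices.

## 2 Preliminaries

Put $n=p+1$ and number the modes $0,\dots,p$. When a matrix $B_i$ multiplies a tensor, it acts on mode $i$, and $B_K=\prod_{i\in K}B_i$. The matricization of $T$ whose rows are indexed by the modes in $K$ is $T_{(K)}$. We write $\|T\|$ for the Euclidean norm of a tensor, and $\|\cdot\|_F$, $\|\cdot\|_{op}$ for matrix norms.

Constants $C$ may change from line to line. They, and the constants hidden in $O,\Omega,\Theta$, may depend on $p$ and on fixed accuracy and failure parameters, but never on $d$, $R$ or the sample size. A constant multiplying a small parameter, as in $O(\varepsilon)$, does not depend on that parameter. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

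### 2.1 Tensors and Approximate Inclusion–Exclusion

For subspaces $U=(U_0,\dots,U_p)$, let $P_i$ be the orthogonal projection onto $U_i$ and let $Q_i=I-P_i$. Define
$$L_T(U)=\|T-P_0\cdots P_pT\|^2 .$$
For every nonempty $K$ we have $\langle T,Q_KT\rangle\le L_T(U)$.

For $1\le k\le n$, let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ that vanish at $0$, and let
$$\alpha_k=\min\{\alpha:\ \text{some } q\in\mathcal P_k \text{ has } 1\le q(z)\le\alpha \text{ for } z=1,\dots,n\}.$$
Thus $\alpha_1=n$ and $\alpha_n=1$. The next proposition puts the method of Linial and Nisan (1990) in the form we need.

**Proposition 1.**

(a) *We have $|\alpha_k-n/k^2|\le1$.*

(b) *There are reals $q_1,\dots,q_k$ such that, for all $T$ and $U$,*
$$L_T(U)\le\sum_{1\le|K|\le k}q_{|K|}\langle T,Q_KT\rangle\le\alpha_kL_T(U).\tag{1}$$

(c) *There are nonnegative weights $\mu,\nu$ on $\{1,\dots,n\}$, of total masses $1$ and $\alpha_k$, such that $\sum_z\mu(z)q(z)=\sum_z\nu(z)q(z)$ for all $q\in\mathcal P_k$.*

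*Proof.* (a) Let $\mathsf T_k$ be the Chebyshev polynomial and $x_0=\frac{n+1}{n-1}$. The polynomial $\big(\mathsf T_k(x_0)-\mathsf T_k(\frac{n+1-2z}{n-1})\big)/(\mathsf T_k(x_0)-1)$ gives
$$\alpha_k\le\frac{\mathsf T_k(x_0)+1}{\mathsf T_k(x_0)-1}=\coth^2\big(k\operatorname{artanh}n^{-1/2}\big)\le1+n/k^2 .$$
Conversely, let $q$ be optimal and $D=\max_{[0,n]}|q'|\ge1$. On $[0,n]$ the values of $q$ lie in $[-D/2,\alpha_k+D/2]$. Markov's inequality for polynomials gives $D\le k^2(\alpha_k+D)/n$, so $\alpha_k\ge n/k^2-1$.

(b) Write an optimal polynomial as $q(z)=\sum_{j=1}^kq_j\binom zj$. The tensors $Q_JP_{J^c}T$, over all sets of modes $J$, are orthogonal and sum to $T$. Hence the middle term of (1) is $\sum_{J\neq\emptyset}q(|J|)\|Q_JP_{J^c}T\|^2$, and $L_T(U)$ is the same sum with coefficients $1$.

(c) This is the dual of the linear program defining $\alpha_k$. ∎

### 2.2 Gaussian Estimates

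We use two standard facts (Vershynin, 2018). For $u\ge1$, each holds with probability at least $1-2e^{-u}$. First, if $\zeta$ is a centered Gaussian vector with covariance $\preceq I$, then
$$|\zeta^\top M\zeta-\mathbb E\,\zeta^\top M\zeta|\le C\big(\|M\|_F\sqrt u+\|M\|_{op}u\big).\tag{2}$$
Second, if $G$ is an $r\times t$ Gaussian matrix and $t\ge r+u$, then
$$\|GG^\top/t-I\|_{op}\le C\sqrt{(r+u)/t}.\tag{3}$$

**Proposition 2.** *Let $f$ be a random multilinear form on at most $n+1$ normed spaces, each of dimension at most $D$. Suppose that $\Pr(|f|>\psi(u))\le2e^{-u}$ for all $u\ge1$ and all fixed arguments in the unit balls. Then for $v\ge D$, with probability at least $1-2e^{-v}$, we have $|f|\le2\psi(Cv)$ on the whole product of the unit balls.*

*Proof.* Each ball has a $\frac1{2n+2}$-net of size at most $(4n+5)^D$. Replacing the arguments by net points one at a time shows that $\sup|f|$ is at most twice its maximum on the nets. Apply a union bound. ∎

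## 3 Sketching for Tensor-Valued Regression

### 3.1 Problem Formulation

The data are inputs $X\in\mathbb R^{N\times d}$, responses $Y\in\mathbb R^{N\times d\times\cdots\times d}$, and a ridge parameter $\gamma\ge0$ such that $\Psi=X^\top X+\gamma I$ is invertible. For subspaces $U_i\subseteq\mathbb R^d$, put
$$\mathcal L(U)=\min_{W\in U_0\otimes\cdots\otimes U_p}\|W\times_0X-Y\|^2+\gamma\|W\|^2 .$$
Let $\mathcal L^*$ be the minimum over subspaces of dimension at most $R$. This is the optimal value of the regression problem with multilinear rank at most $(R,\dots,R)$.

**Sketching methods.** A method of size $m$ knows $X$ and $\gamma$. It draws a matrix $S$ with $m$ rows independently of $Y$, observes $S\operatorname{vec}(Y)$ exactly, and returns subspaces $U$ of dimension at most $R$. It has *factor* $\alpha$ if, for every data set, $\mathcal L(U)\le\alpha\mathcal L^*$ with probability at least $2/3$. Let $m(\alpha)$ be the least size of such a method. In Sections 3 and 4 we assume $d\ge2R$.

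**Problem reformulation.** Let $Z=Y\times_0\Psi^{-1/2}X^\top$, which is linear in $Y$. Completing the square gives
$$\mathcal L(\Psi^{-1/2}U_0,U_1,\dots,U_p)=L_Z(U)+\|Y\|^2-\|Z\|^2 .$$
The constant $\|Y\|^2-\|Z\|^2$ is the unconstrained ridge minimum, so it is nonnegative. It therefore suffices to approximate $L^*=\min_UL_Z(U)$. Conversely, when $X=I$ and $\gamma=0$ we have $Z=Y$ and $\mathcal L=L_Z$. All our lower bounds use this case.

### 3.2 Sketched Higher-Order Low-Rank Regression

We will estimate each term of (1), uniformly in $U$, to within a small multiple of the loss. This takes three compressions. Throughout, $\varepsilon,\delta\in(0,1/2)$ are fixed.

**Reducing the dimension.** Let $\hat U_i$ be the column space of $Z_{(i)}\Omega_i$, where $\Omega_i$ is Gaussian with $2r$ columns. Let $\sqrt h\,\Phi_i$ be an $h\times d$ Gaussian matrix. All these matrices are independent. Put $\Phi=\Phi_0\cdots\Phi_p$.

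**Proposition 3.** *There are $r,h=O(R)$ such that, with probability at least $1-\delta$:*

(a) *some subspaces $U_i\subseteq\hat U_i$ of dimension at most $R$ have $L_Z(U)\le(1+n\varepsilon)L^*$;*

(b) *all subspaces $U_i\subseteq\hat U_i$ satisfy $|L_{\Phi Z}(\Phi_0U_0,\dots,\Phi_pU_p)-L_Z(U)|\le2\varepsilon L_Z(U)$.*

*Proof.* (a) Let $\hat P_i$ project onto $\hat U_i$, let $\hat Q_i=I-\hat P_i$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Z_{(i)}$. Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both $r\ge2$, gives
$$\mathbb E\|\hat Q_iZ_{(i)}\|_{op}\le3\sigma_{r+1}+4\Big(\frac1r\sum_{j>r}\sigma_j^2\Big)^{1/2}.$$
(If $2r$ exceeds a dimension of $Z_{(i)}$, the left side is zero.) Since $\sum_{j>R}\sigma_j^2\le L^*$, the right side is at most $9\sqrt{L^*/r}$ for $r\ge2R$. Take $r$ to be a large multiple of $R$. Then $R\|\hat Q_iZ_{(i)}\|_{op}^2\le\varepsilon L^*$ for all $i$, with probability at least $1-\delta/2$.

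If $W$ has mode-$i$ rank at most $R$, the Eckart–Young theorem now gives $\|\hat Q_i(Z-W)\|^2\ge\|\hat Q_iZ\|^2-\varepsilon L^*$. Hence
$$\|Z-\hat P_iW\|^2=\|Z-W\|^2-\|\hat Q_i(Z-W)\|^2+\|\hat Q_iZ\|^2\le\|Z-W\|^2+\varepsilon L^* .$$
Start from an optimal $W$ and apply $\hat P_0,\dots,\hat P_p$ in turn.

(b) Condition on the $\hat U_i$. Put $\hat P=\hat P_0\cdots\hat P_p$ and $Z^\perp=Z-\hat PZ$. If $h$ is a large multiple of $r$, the following hold together with probability at least $1-\delta/2$:

1. $\Phi$ preserves all squared norms in the range of $\hat P$ within a factor $1\pm\varepsilon$.
2. $\Phi$ preserves $\|Z^\perp\|^2$ within a factor $1\pm\varepsilon$.
3. $\|\hat P\Phi^\top\Phi Z^\perp\|\le\varepsilon\|Z^\perp\|$.

The first follows from (3) in each mode. The second follows mode by mode from Chebyshev's inequality, since $\|\Phi_iM\|_F^2$ has mean $\|M\|_F^2$ and variance at most $2\|M\|_F^4/h$. For the third, put $\theta=(2r+1)/h$. Then
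$$\mathbb E\,\Phi_i^\top\Phi_i\hat P_i\Phi_i^\top\Phi_i=(1+1/h)\hat P_i+(\operatorname{tr}\hat P_i/h)I\preceq\hat P_i+\theta I .$$
Independence and $\hat PZ^\perp=0$ give $\mathbb E\|\hat P\Phi^\top\Phi Z^\perp\|^2\le((1+\theta)^n-1)\|Z^\perp\|^2$, and Markov's inequality applies.

Expanding the square now shows that $\Phi$ preserves $\|Z-W\|^2$ within a factor $1\pm2\varepsilon$ for every $W$ in the range of $\hat P$. Minimize over $W\in\bigotimes_iU_i$. ∎

**Compressing the modes outside $K$.** Let $T\in(\mathbb R^h)^{\otimes n}$ and let $K$ be a nonempty proper set of modes. Merge the other modes into one mode of dimension $s$ by setting $T'_{(K)}=T_{(K)}\Omega/\sqrt s$, with $\Omega$ Gaussian.

**Proposition 4.** *There is $s=O(h)$ such that the following holds with probability at least $1-\delta$. For all $j\in K$, all orthogonal projections $Q_j$, and all matrices $B_i$ with $\|B_i\|_{op}\le1$,*
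$$|\langle T',Q_jB_{K\setminus j}T'\rangle-\langle T,Q_jB_{K\setminus j}T\rangle|\le\varepsilon\|Q_jT\|^2 .$$

*Proof.* Fix $j$, and put $J=K\setminus j$ and $\Delta=\Omega\Omega^\top/s-I$. Let $M$ be a fixed matrix with rows indexed by the modes in $J$, columns indexed by those outside $K$, and $\|M\|_F=1$. Let $v\ge h$, and let $s$ be at least a large multiple of $v$. We claim that, with probability at least $1-8e^{-v}$,
$$\sup_B|\operatorname{tr}(B_JM\Delta M^\top)|\le C\sqrt{v/s}.\tag{4}$$
Split the SVD as $M=M_1+M_2$, where $M_1$ contains the singular values above $h^{-1/2}$. Then $M_1$ has rank at most $h$, $\|M_2\|_{op}\le h^{-1/2}$ and $M_1M_2^\top=0$. The matrices $M_1\Omega$ and $M_2\Omega$ are independent. There are three kinds of terms.

- By (3) on the row space of $M_1$, the nuclear norm of $M_1\Delta M_1^\top$ is at most $C\sqrt{v/s}$. On this event, also $\|M_1\Omega\|_F^2\le2s$.
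- Given such an $M_1\Omega$, each of the two mixed terms is, for fixed $B$, a centered Gaussian of variance at most $2/(hs)$.
- The matrix $M_2^\top B_JM_2$ has Frobenius norm at most $h^{-1/2}$ and operator norm at most $1/h$. So (2) bounds the last term, for fixed $B$, by $C(\sqrt{u/(hs)}+u/(hs))$.

Apply Proposition 2, with $D=h^2$ and parameter $hv$, to the last two items. This proves (4).

The contractions of $T$ with a vector $x$ in mode $j$ form a space of matrices $M_x$ of dimension at most $h$. Its unit sphere has a $1/4$-net of size at most $9^h$. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on this net. Taking $v$, and then $s$, to be large multiples of $h$ therefore gives
$$|\operatorname{tr}(B_JM_x\Delta M_x^\top)|\le\varepsilon\|M_x\|_F^2\quad\text{for all }j,x,B$$
with probability at least $1-\delta$. Sum over an orthonormal basis $x$ of the range of $Q_j$. ∎

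**Compressing the modes in $K$.** A sketch of one matricization yields a noisy copy of the tensor, with noise shaped by the Gram matrix of that mode. We average these copies with inverse-covariance weights. The result may still be far from the tensor, but its noise contributes a predictable amount to every product projection.

**Proposition 5.** *Let $T$ have a set $K$ of $\kappa\ge2$ modes of dimension $h$, and one further mode of dimension $s\ge1$. There is $t=O(h^{\kappa/2}\sqrt s+h^2)$ with the following property. For $j\in K$, let $G_j$ be independent Gaussian matrices with $t$ columns, and let $A_j=T_{(j)}G_j$. From the $A_j$ and $G_j$ one can compute a function $\hat F$ such that, with probability at least $1-\delta$,*
$$|\hat F(Q)-\langle T,Q_KT\rangle|\le\varepsilon\ell,\qquad\text{where }\ell=\max_{j\in K}\langle T,Q_jT\rangle,$$
*simultaneously for all matrices $0\preceq Q_j\preceq I$.*

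*Proof.* Assume $T\neq0$. Almost surely $A_j$ and $T_{(j)}$ have the same column space. Restrict each mode $j\in K$ to this space and compress $Q_j$ to it. The restricted $G_j$ are still Gaussian. We may thus write $T_{(j)}=\rho_j^{1/2}V_j$, with $\rho_j\succ0$ and $V_jV_j^\top=I$.

*The estimator.* Let $\hat T_j$ be the tensor with mode-$j$ matricization $A_jG_j^\top/t$, and let $\Sigma_j=A_jA_j^\top/t^2$. The $\Sigma_j$ act on different modes, so they commute. Define
$$\Sigma=\Big(\sum_j\Sigma_j^{-1}\Big)^{-1},\qquad D_j=\Sigma\Sigma_j^{-1},\qquad\hat T=\sum_jD_j\hat T_j,$$
$$\hat F(Q)=\langle\hat T,Q_K\hat T\rangle-\operatorname{tr}(Q_K\Sigma).$$
This last trace is over the whole tensor space. Note that $0\preceq D_j\preceq I$ and $\sum_jD_j=I$.

*The noise.* Put $\Gamma_j=V_jG_j$. On an enlarged probability space, $G_j=V_j^\top\Gamma_j+(I-V_j^\top V_j)G_j'$, where all the $\Gamma_j,G_j'$ are independent Gaussian matrices. Then
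$$A_jG_j^\top/t=T_{(j)}+A_jG_j'^\top/t+\rho_j^{1/2}E_jV_j,\qquad E_j=\Gamma_j\Gamma_j^\top/t-I-\Gamma_j(V_jG_j')^\top/t .$$
We have $\mathbb E\|E_j\|_F^2\le3h^2/t$. Let $t$ be at least a large multiple of $h^2$. With probability at least $1-\delta/2$, for all $j$,
$$\|E_j\|_F\le Ch/\sqrt t\le1\qquad\text{and}\qquad\tfrac12I\preceq\Gamma_j\Gamma_j^\top/t\preceq2I .$$
The second condition gives $\rho_j/(2t)\preceq\Sigma_j\preceq2\rho_j/t$. Hence, as matrices on mode $j$,
$$\operatorname{tr}(Q_j\Sigma_j)\le2\ell/t,\qquad\|\Sigma_j^{-1/2}\rho_j^{1/2}\|_{op}\le\sqrt{2t}.\tag{5}$$

Condition on matrices $\Gamma_j$ satisfying the second condition. The terms $A_jG_j'^\top/t$ are then independent centered Gaussian tensors with covariances $\Sigma_j$. Since $\sum_jD_j\Sigma_jD_j=\Sigma$, we obtain
$$\hat T=T+\xi+e,\qquad\xi\sim\mathcal N(0,\Sigma),\qquad e=\sum_j\Sigma_j^{1/2}y_j(E_j).$$
Here $y_j(E)$ is $D_j$ applied to the tensor with mode-$j$ matricization $\Sigma_j^{-1/2}\rho_j^{1/2}EV_j$. It is linear in $E$, and $\|y_j(E)\|\le\sqrt{2t}\|E\|_F$. We now bound the terms of $\hat F(Q)-\langle T,Q_KT\rangle$.

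*Terms without $\xi$.* By (5), $\|Q_K^{1/2}e\|\le2\sqrt\ell\sum_j\|E_j\|_F$. Also $\|Q_K^{1/2}T\|\le\sqrt\ell$. These terms therefore contribute at most $C\ell h/\sqrt t$.

*Terms linear in $\xi$.* Fix $j$. Put $\zeta=\Sigma_j^{-1/2}\xi$, which has covariance $D_j\preceq I$. Put $B_j=\Sigma_j^{1/2}Q_j\Sigma_j^{1/2}$, so that $\|B_j\|_F\le2\ell/t$. Each term has the form
$$\langle y,B_jQ_{K\setminus j}\zeta\rangle,\qquad y=\Sigma_j^{-1/2}T\quad\text{or}\quad y=y_j(E).$$
Regard it as a multilinear form in $B_j$ and $E$, with the Frobenius norm, and in the other $Q_i$, with the operator norm. On the unit balls, both choices of $y$ have $\|y_{(j)}\|_{op}\le\sqrt{2t}$. For fixed arguments the form is thus a centered Gaussian of standard deviation at most $\|B_j^\top y_{(j)}\|_F\le\sqrt{2t}$.

Proposition 2 bounds the form by $Ch\sqrt t$ on the unit balls. This bound is uniform in $E$, so it applies to $E_j$ even though $E_j$ is correlated with $\xi$. These terms also contribute at most $C\ell h/\sqrt t$.

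*The quadratic term.* In a common eigenbasis we see that $\Sigma\preceq\prod_j\Sigma_j^{1/\kappa}$. So $\zeta=\prod_j\Sigma_j^{-1/(2\kappa)}\xi$ has covariance $\preceq I$, and
$$\langle\xi,Q_K\xi\rangle=\langle\zeta,B_K\zeta\rangle,\qquad\text{now with }B_j=\Sigma_j^{1/(2\kappa)}Q_j\Sigma_j^{1/(2\kappa)}.$$
Hölder's inequality in an eigenbasis of $\Sigma_j$, together with (5), gives
$$\|B_j\|_{op}=\|Q_j^{1/2}\Sigma_j^{1/\kappa}Q_j^{1/2}\|_{op}\le\|Q_j^{1/2}\Sigma_jQ_j^{1/2}\|_{op}^{1/\kappa}\le(2\ell/t)^{1/\kappa},$$
$$\|B_j\|_F^2\le\operatorname{tr}(Q_j\Sigma_j^{2/\kappa})\le(\operatorname{tr}Q_j)^{1-2/\kappa}(\operatorname{tr}Q_j\Sigma_j)^{2/\kappa}\le h^{1-2/\kappa}(2\ell/t)^{2/\kappa}.$$
Thus $B_j$ has size at most $(2\ell/t)^{1/\kappa}$ in the norm $\max(\|B\|_{op},h^{1/\kappa-1/2}\|B\|_F)$. For arguments in the unit ball of this norm, the operator $B_K$ on the whole tensor space has operator norm at most $1$ and Frobenius norm at most $h^{\kappa/2-1}\sqrt s$. By (2) and Proposition 2,
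$$|\langle\xi,Q_K\xi\rangle-\operatorname{tr}(Q_K\Sigma)|\le C(h^{\kappa/2}\sqrt s+h^2)\,\ell/t\quad\text{for all }Q.$$

In each use of Proposition 2 take $v$ to be a large multiple of $h^2$, so that the failure probabilities sum to at most $\delta/2$. The three contributions total at most $\varepsilon\ell$ when $t$ is a large multiple of $h^{\kappa/2}\sqrt s+h^2$. ∎

Algorithm 1 combines the three steps, with independent randomness in each.

> **Algorithm 1: Sketched HOLRR**
>
> **Input:** $X$, $\gamma$, rank $R$, degree $k\le n$.
>
> 1. Measure $Z_{(i)}\Omega_i$ for each mode $i$.
> 2. For $1\le|K|\le k$, let $T^K$ be the compression of $\Phi Z$ from Proposition 4, or $\Phi Z$ itself if $|K|=n$. If $|K|=1$, measure $T^K$ and set $\hat F_K(Q)=\langle T^K,Q_KT^K\rangle$. Otherwise measure only the matrices $A_j$ of Proposition 5 for $T^K$, and let $\hat F_K$ be the resulting estimate.
> 3. Minimize $\sum_Kq_{|K|}\hat F_K(Q)$ over subspaces $U_i\subseteq\hat U_i$ of dimension at most $R$, where $Q_i$ projects onto $(\Phi_iU_i)^\perp$.
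> 4. **Return** $(\Psi^{-1/2}U_0,U_1,\dots,U_p)$.

### 3.3 Theoretical Analysis

**Theorem 1.** *Let $p\ge3$.*

(a) *For every fixed $\alpha>1$, $m(\alpha)=O(dR+R^{(p+3)/2})$.*

(b) *If $1\le k\le p$, $k\ne2$ and $\alpha>\alpha_k$, then $m(\alpha)=O(dR+R^{(k+3)/2})$.*

*Proof.* All measurements in Algorithm 1 are linear in $Y$ and chosen in advance. Step 1 uses $O(dR)$ of them. In step 2, a set of size $\kappa$ uses $O(R^2)$ if $\kappa=1$ and $O(R^{(\kappa+3)/2}+R^3)$ if $2\le\kappa\le p$. If $\kappa=n$ we have $s=1$, and the count is $O(R^{(p+3)/2})$.

Choose $\delta$ so that all uses of Propositions 3–5 succeed together with probability at least $2/3$. Proposition 4 with $B_i=I$ shows that the quantity $\ell$ for $T^K$ is at most $2L_{\Phi Z}(\Phi_0U_0,\dots,\Phi_pU_p)$. Hence each $\hat F_K(Q)$ is within $O(\varepsilon)L_Z(U)$ of $\langle\Phi Z,Q_K\Phi Z\rangle$.

By (1) and Proposition 3(b), the objective in step 3 lies between $(1-O(\varepsilon))L_Z(U)$ and $(\alpha_k+O(\varepsilon))L_Z(U)$. Its minimum exists by compactness, since $\Phi_i$ is injective on $\hat U_i$. By Proposition 3(a), the minimizer has loss at most $(\alpha_k+O(\varepsilon))L^*$. Taking $\varepsilon$ small proves (b), and the choice $k=n$ proves (a). ∎

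The case $k=1$ recovers the factor of HOLRR, up to an arbitrarily small constant, from $O(dR)$ measurements.

## 4 Lower Bounds

### 4.1 Rotated Gaussian Responses

**Counting parameters.** Every finite factor needs $m\ge R(d-R)$. To see this, take
$$Z=\sum_{a=1}^R(e_a+v_a)\otimes e_a\otimes\cdots\otimes e_a,$$
with independent standard Gaussian vectors $v_a$ supported on the last $d-R$ coordinates. The optimal loss is zero. A successful method must therefore return $U_0=\operatorname{span}(e_a+v_a)$, which determines all the $v_a$. If $m<R(d-R)$, their joint conditional law given the sketch has no atoms, so success has probability zero.

This proves the term $\Omega(dR)$ in the theorems below. It also lets us assume that $R$ is large.

**The instances.** We use tensors supported on $(\mathbb R^h)^{\otimes n}$, with $R\le h\le2R$. Projecting the returned subspaces to $\mathbb R^h$ and enlarging them to dimension $R$ cannot increase the loss. We assume this has been done.

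Draw independent Haar rotations $g=(g_0,\dots,g_p)$ from $SO(h)$, and then draw $Z\sim\mathcal N(0,\Xi)$. The covariance $\Xi$ depends on $g$, and its spectrum lies in a fixed compact subset of $(0,\infty)$. Put
$$\bar L(U)=\operatorname{tr}\big(\Xi(I-P_0\cdots P_p)\big).$$
Apply (2) and Proposition 2 to the centered form associated with $\langle Z,B_0\cdots B_pZ\rangle$, using operator norms. For $p\ge2$ this gives, with probability $1-o(1)$,
$$\sup_U|L_Z(U)-\bar L(U)|=O(h^{n/2+1})=o(R^n).\tag{6}$$

Call $H_K$ a *rotated term of degree $|K|$* if $H_i=g_iH_i^0g_i^\top$ for $i\in K$, where each $H_i^0$ is fixed, symmetric and traceless, with $\|H_i^0\|_{op}\le1$. A small sketch can barely see terms of high degree.

**Proposition 6.** *Let $\Xi,\Xi'$ be covariances as above. Suppose that $\Xi-\Xi'$ is a combination of $O(1)$ rotated terms of degree at least $\kappa$, with coefficients $O(1)$. For every method of size $m$, and every event $\mathcal E$ determined by $g$ and the output,*
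$$\Pr_\Xi(\mathcal E)\ln\frac1{\Pr_{\Xi'}(\mathcal E)}\le\ln2+Cm^2h^{-\kappa}.$$

*Proof.* By data processing, the left side is at most $\ln2$ plus the Kullback–Leibler divergence between the two joint laws of $g$, the method's randomness and the sketch.

We may assume that $S$, restricted to $(\mathbb R^h)^{\otimes n}$, has at most $m$ rows and that they are orthonormal. Given $g$ and $S$, the two sketches are centered Gaussians with covariances $S\Xi S^\top$ and $S\Xi'S^\top$. Their divergence is $\frac12\sum_a(\lambda_a-1-\ln\lambda_a)$, summed over the generalized eigenvalues of this pair. By the bounds on the spectra, it is at most $C\|S(\Xi-\Xi')S^\top\|_F^2$. It therefore suffices to show, for unit tensors $x,y$, that
$$\mathbb E_g\langle x,H_Ky\rangle^2\le(2/h)^{|K|}.$$

The traceless symmetric matrices form an irreducible representation of $SO(h)$, of dimension at least $h^2/2$. The second moment matrix of $\operatorname{vec}H_i$ is invariant, so it is a multiple of the projection onto this space. Its trace is at most $h$, so it is $\preceq(2/h)I$. By independence, the second moment matrix of $\operatorname{vec}\bigotimes_{i\in K}H_i$ is $\preceq(2/h)^{|K|}I$. Finally,
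$$\langle x,H_Ky\rangle=\Big\langle\bigotimes_{i\in K}H_i,\ x_{(K)}y_{(K)}^\top\Big\rangle\qquad\text{and}\qquad\|x_{(K)}y_{(K)}^\top\|_F\le1.\qquad∎$$

### 4.2 Nearly Optimal Subspaces

**Theorem 2.** *Let $p\ge2$ and $1<\alpha\le1+2^{-p-3}$. Then $m(\alpha)=\Omega(dR+R^{(p+3)/2})$. Consequently, for $p\ge3$,*
$$m(\alpha)=\Theta\big(dR+R^{(p+3)/2}\big).$$

*Proof.* Take $h=2R$, $H_i=g_i\operatorname{diag}(I_R,-I_R)g_i^\top$, and
$$\Xi=I+\tfrac12H_0\cdots H_p,\qquad\Xi'=I .$$
Put $y_i=\operatorname{tr}(P_iH_i)/R\in[-1,1]$. Under $\Xi$,
$$\bar L(U)=R^n\Big(2^n-1-\tfrac12\prod_iy_i\Big).$$
The positive eigenspaces of the $H_i$ give the value $R^n(2^n-3/2)$, and $\alpha(2^n-3/2)\le2^n-5/4$. On the event (6), a successful output therefore has $\prod_iy_i\ge1/2-o(1)$. So $\mathcal E=\{|y_0|\ge1/3\}$ has probability at least $0.6$ under $\Xi$.

Under $\Xi'$ the output is independent of $g_0$. For fixed $P_0$, the function $g_0\mapsto y_0$ has mean zero and is $2/\sqrt R$-Lipschitz in the Frobenius norm. A $1$-Lipschitz function on $SO(h)$ deviates from its mean by $\lambda$ with probability at most $2e^{-c_0h\lambda^2}$, for an absolute constant $c_0>0$ (Vershynin, 2018). Hence $\Pr_{\Xi'}(\mathcal E)\le2e^{-\Omega(R^2)}$.

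Proposition 6 with $\kappa=n$ gives $m^2R^{-n}=\Omega(R^2)$, that is, $m=\Omega(R^{(p+3)/2})$. The last statement follows from Theorem 1(a). ∎

### 4.3 Larger Approximation Factors

For larger factors, we split each mode into blocks labelled $0,\dots,\beta$ and choose the rank so that one block must be discarded. Discarding a hidden block $c$ in every mode will cost $1$. Choices that avoid $c$ will cost at least $\alpha_k$, yet no $k$ modes will reveal $c$.

**Proposition 7.** *For every $\beta\ge1$ there are nonnegative weights $w_1,\dots,w_\beta$ on the words $\omega\in\{0,\dots,\beta\}^n$ such that:*

(a) *the marginal of $w_c$ on any set of at most $k$ positions does not depend on $c$;*

(b) *the words containing the letter $c$ have total $w_c$-weight $1$;*

(c) *for all numbers $x_{i,a}\ge0$, with $\bar x_a=\frac1n\sum_ix_{i,a}$,*
$$\sum_\omega w_c(\omega)\max_ix_{i,\omega_i}\ge\alpha_k\sum_{a\in\{0,\dots,\beta\}\setminus\{c\}}\bar x_a .$$

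*Proof.* Take $\mu,\nu$ from Proposition 1(c). Consider a word with one letter $a\ge1$ in $z\ge1$ positions and $0$ elsewhere. Give it weight $\mu(z)/\binom nz$ if $a=c$, and $\nu(z)/\binom nz$ otherwise. Give the zero word weight $\alpha_k$, and all remaining words weight $0$. Then (b) is immediate.

For (a), fix $\kappa\le k$ positions and a pattern on them with $j\ge1$ letters $a$ and $\kappa-j$ zeros. Writing $(z)_j$ for a falling factorial, the marginal weight of this pattern is the integral of
$$(z)_j\,(n-z)_{\kappa-j}/(n)_\kappa$$
against $\mu$ or $\nu$. This polynomial is in $\mathcal P_k$, so the two integrals agree. Patterns with two different nonzero letters have weight $0$. The weight of the zero pattern is then determined by the total mass $1+\beta\alpha_k$.

For (c), bound the maximum below by the average over the nonzero positions, or over all positions for the zero word. By symmetry among positions, the words with nonzero letter $a\ne c$ contribute at least $\alpha_k\bar x_a$. The zero word contributes at least $\alpha_k\bar x_0$. ∎

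**Theorem 3.** *Let $p\ge2$, $1\le k\le p$ and $1\le\alpha<\alpha_k$. Then $m(\alpha)=\Omega(dR+R^{(k+1)/2})$.*

*Proof.* Fix $\eta>0$ with $\alpha(1+2\eta)<\alpha_k(1-3\eta)$. Set
$$\beta=\lceil10/\eta\rceil,\qquad\tau=\eta(\beta+1)^{-n},\qquad b=\lfloor R/\beta\rfloor,\qquad h=(\beta+1)b .$$
For large $R$ we have $R\le h\le2R$. Split $\mathbb R^h$ into $\beta+1$ coordinate blocks of dimension $b$. Let $\Pi_{i,a}$ project onto the image of block $a$ under $g_i$. For $c=1,\dots,\beta$, put
$$\Xi_c=\sum_\omega(w_c(\omega)+\tau)\bigotimes_i\Pi_{i,\omega_i}.$$
Its spectrum lies in $[\tau,\alpha_k+\tau]$. With $x_{i,a}=\operatorname{tr}(Q_i\Pi_{i,a})/b\in[0,1]$, we have
$$\bar L(U)=b^n\sum_\omega(w_c(\omega)+\tau)\Big(1-\prod_i(1-x_{i,\omega_i})\Big).$$

*A successful method must find the hidden block.* Discarding block $c$ in every mode leaves dimension $\beta b\le R$. By Proposition 7(b), it gives $\bar L\le(1+\eta)b^n$. So $L^*\le(1+2\eta)b^n$ on the event (6).

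The output has $\sum_a\bar x_a=(h-R)/b\in[1-\eta,1]$ for large $R$. Also $1-\prod_i(1-x_{i,\omega_i})\ge\max_ix_{i,\omega_i}$. If $\bar x_c<\eta$, then Proposition 7(c) and (6) give
$$L_Z(U)\ge\alpha_k(1-3\eta)b^n>\alpha L^* .$$
Hence, for every $c$, the event $\mathcal E_c=\{\bar x_c\ge\eta\}$ has probability at least $0.6$ under $\Xi_c$.

*A small sketch cannot find it.* At most $1/\eta$ of the events $\mathcal E_c$ occur together. So some $c$ has $\Pr_{\Xi_1}(\mathcal E_c)\le0.1$. Write $\Pi_{i,a}=I/(\beta+1)+H_{i,a}$, where $H_{i,a}$ is traceless and has operator norm at most $1$. Then
$$\Xi_c-\Xi_1=\sum_K(\beta+1)^{|K|-n}\sum_\omega\big(w_c(\omega)-w_1(\omega)\big)\prod_{i\in K}H_{i,\omega_i}.$$
By Proposition 7(a), the inner sum vanishes when $|K|\le k$. Proposition 6 with $\kappa=k+1$ now gives
$$Cm^2h^{-k-1}\ge0.6\ln10-\ln2>1/2.\qquad∎$$

**Consequences for HOLRR.** Let $d=2R$ and $p\ge3$. Theorems 1 and 3, combined with Proposition 1(a), give for every fixed $\alpha>1$
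$$\Omega\Big(R^{\frac12\sqrt{(p+1)/(\alpha+1)}}\Big)\le m(\alpha)\le O\Big(R^{\frac12\sqrt{(p+1)/(\alpha-1)}+3}\Big).$$
Taking $k=\lfloor2a\rfloor$ in Theorem 3 shows that a sketch of size $O(R^a)$, with $a\ge2$, cannot have a fixed factor below $(p+1)/(4a^2)-1$. (If $k>p$, this bound is trivial.) At size $O(R^2)$, which suffices to match HOLRR, the best factor therefore lies between $(p+1)/16-1$ and $p+1$.

## 5 Gram Matrix Extension

HOLRR chooses its subspaces from $X$, $\gamma$ and the matrices $Y_{(i)}Y_{(i)}^\top$, $0\le i\le p$. Call a method *$k$-local* if it sees $X$, $\gamma$ and the exact matrices $Y_{(K)}Y_{(K)}^\top$ for all $|K|\le k$, and nothing else. In this section $d$ and $R$ are unrestricted. The best factor in this model can be determined exactly.

**Theorem 4.** *For $1\le k\le n$, some deterministic $k$-local method always achieves $\mathcal L(U)\le\alpha_k\mathcal L^*$. If $2k\le p$ and $1\le\alpha<\alpha_k$, there are $d$ and $R$ for which every randomized $k$-local method has $\mathbb E\,\mathcal L(U)>\alpha\mathcal L^*$ on some data set.*

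*Proof.* Following Rabusseau and Kadri (2016), append $\sqrt\gamma I$ below $X$ and pad $Y$ with zeros in mode $0$, obtaining $\tilde X$ and $\tilde Y$. Then $\mathcal L(U)=L_{\tilde Y}(\tilde XU_0,U_1,\dots,U_p)$. The middle term of (1) for $\tilde Y$ depends on $Y$ only through the given Gram matrices. Minimizing it proves the first statement.

For the second, we use an orthogonal array, as in constructions of quantum states with uniform marginals (Goyeneche and Życzkowski, 2014). Choose $\beta$ with $\alpha_k(1-1/\beta)>\alpha$, and a prime $b\ge(\beta+1)^n$. Let $d=(\beta+1)b$ and $R=\beta b$, and index each mode by $\{0,\dots,\beta\}\times\mathbb F_b$. Fix distinct points $z_0,\dots,z_p\in\mathbb F_b$, and distinct labels $\lambda_\omega\in\mathbb F_b$ for the words $\omega$.

Draw $c$ uniformly from $\{1,\dots,\beta\}$. For each word $\omega$, consider the $b^k$ polynomials $f$ over $\mathbb F_b$ of degree at most $k$ whose coefficient of degree $k$ is $\lambda_\omega$. Give $Z$ the entry $\pm\sqrt{w_c(\omega)/b^k}$ at position $((\omega_i,f(z_i)))_{i=0}^p$, with independent uniform signs. All other entries are zero.

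Distinct pairs $(\omega,f)$ have distinct polynomials, so their positions agree in at most $k$ modes. If $|K|\le k$, at least $k+1$ modes lie outside $K$. Thus $Z_{(K)}Z_{(K)}^\top$ is diagonal. For each $\omega$, any $k$ evaluations of a random $f$ are uniform and independent. The diagonal entries are therefore $b^{-|K|}$ times the marginal weights of $w_c$. By Proposition 7(a), the method's output is independent of $c$ and of the signs.

Condition on the output, enlarged to dimension $R$ in each mode. Let $x_{i,a}$ be the average diagonal entry of $Q_i$ on block $a$, so that $\sum_a\bar x_a=1$. Averaging over the signs removes the off-diagonal terms of $L_Z(U)$. A position $(j_0,\dots,j_p)$ then contributes its squared entry times
$$1-\prod_i\big(1-(Q_i)_{j_ij_i}\big)\ge\max_i(Q_i)_{j_ij_i}.$$
The average of this maximum over $f$ is at least $\max_ix_{i,\omega_i}$. Proposition 7(c) gives
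$$\mathbb E\,L_Z(U)\ge\alpha_k\,\mathbb E(1-\bar x_c)\ge\alpha_k(1-1/\beta)>\alpha .$$
Discarding block $c$ shows that $L^*\le1$ for every $c$ and all signs. Some choice of them is the required data set. ∎

For $k=1$ and $p\ge2$, no method that uses the same Gram matrices as HOLRR can improve on its factor $p+1$.

## 6 Conclusion

We determined, up to constant factors, the sketch size needed to choose nearly optimal subspaces for regression with tensor responses of order $p\ge3$. For larger approximation factors, our upper and lower bounds follow the same thresholds $\alpha_k\approx(p+1)/k^2$, and these thresholds are exact for Gram matrices of $k\le p/2$ modes. Two gaps remain. For $3\le k\le p$ and $\alpha_k<\alpha<\alpha_{k-1}$, the exponents in our two bounds are $k/2$ and $(k+3)/2$. For matrix responses ($p=2$), we have not matched the lower bound $\Omega(dR+R^{5/2})$.
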